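# Sharp thresholds for the oracle properties in a multiphase quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the coefficients of a sparse multiphase quantile regression can be estimated as if the change-points and the relevant variables were known. The phases have length at least $m$, the jumps have size at least $\kappa$, and at most $s$ of the $p$ regressors are active in each phase. The number of phases is unknown and may diverge, $p$ may exceed the sample size $n$, and the errors need have no moment. Put $N=[n/m]$ and $L=\log(Ns)$. Under growth conditions that do not involve the jumps, an adaptive LASSO quantile estimator with a boundary correction has the oracle properties, jointly over all phases, as soon as $m\kappa^2\gg L+\sqrt{sL}$. If this condition fails, no estimator has them. Asymptotic equivalence with the oracle estimator is possible if and only if the same condition holds with $L\log N$ in place of $L$.

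## 1 Introduction

Consider the quantile regression
$$Y_i=X_i^t\phi^0+\varepsilon_i,\qquad P[\varepsilon_i\le 0\mid X_i]=\tau,\qquad i=1,\dots,n,\tag{1}$$
with $\tau\in(0,1)$ fixed and $\phi^0\in\mathbb R^p$. The first regressor equals 1, so the first coefficient carries the unknown quantile of the noise. Estimation uses the check function $\rho(t)=t\psi(t)$, where $\psi(t)=\tau-1_{t\le0}$. An estimator has the oracle properties if it finds the zero coefficients and, on the others, has the Gaussian limit of the estimator that knows them (Fan and Li, 2001). The adaptive LASSO of Zou (2006) has these properties in model (1); see Wu and Liu (2009).

Ciuperca (2016, Theorem 3.3) proved that they persist when $\phi^0$ changes at unknown observations. In that theorem the dimension, the number of change-points and the jumps are fixed, and each phase has at least $n^a$ observations, with $a>1/2$. A moment condition is added to select the number of phases.

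Other work relaxes some of these restrictions. In fixed dimension, Oka and Qu (2011) treat a fixed number of shrinking jumps, Qian and Su (2016) obtain post-LASSO limit laws for least squares with an unknown number of breaks, and Ciuperca and Maciak (2019) use an adaptive fused quantile penalty. The closest high-dimensional result known to us is Theorem 4.6 of Lee, Liao, Seo and Shin (2018). It concerns one change-point, defined by a threshold covariate, and gives equivalence with the oracle under conditions that include $s^4\log s=o(n)$.

Much more is known about finding the change-points. X. Wang, Liu, Zhang and Liu (2025) detect and localize several of them in high-dimensional quantile regression, and Cho and Li (2026) treat one change under heavy tails. LASSO-based results for least squares, such as those of Xu, Wang, Zhao and Yu (2024), require $m\kappa^2$ to be at least of order $s\log p$, but need no lower bound on the nonzero coefficients. For dense changes of an $s$-dimensional Gaussian mean, the detection boundary is $\log N+\sqrt{s\log N}$ (Pilliat, Carpentier and Verzelen, 2023); R. Wang and Shao (2020) study the dating of such a change. To our knowledge, the smallest jump that leaves the oracle properties of the coefficients intact has not been determined.

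We determine it. With $N=[n/m]$ and $L=\log(Ns)$, we prove that

- the oracle properties can hold jointly over all phases **if and only if** $m\kappa^2\gg L+\sqrt{sL}$;
- equivalence with the oracle estimator can hold in all phases **if and only if** $m\kappa^2\gg L\log N+\sqrt{sL\log N}$.

One estimator, computable in polynomial time, attains both thresholds. For fixed $s$ they are $\log N$ and $\log^2N$. For fixed dimension and fixed jumps, phases of length $m\gg\log^6n$ suffice, in any number and without moments of the errors. Between the two thresholds no estimator is uniformly close to the oracle, so the usual proof of an oracle property is unavailable. We use exponential tilting instead.

Our design is random and sub-Gaussian, whereas Ciuperca allows deterministic designs, and our estimator is not her global minimizer. It takes the bounds $m$ and $s$ as inputs. The thresholds are sharp under the growth conditions (2) below, which we do not claim to be optimal.

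We use the following notation. The positive constants $c,C$ depend only on $\tau$, on the constant $B$ of the assumptions and on the tuning constants. Statements are for large $n$, and all $o(\cdot)$ and $O(\cdot)$ terms are uniform over the model. We write $a\gg b$ for $a/b\to\infty$, $[x]$ for the integer part, and $\|\cdot\|$ for the Euclidean or operator norm. Vector remainders are measured in this norm. A set in subscript selects a subvector or a principal submatrix, and $\mathcal A(\phi)=\{1\}\cup\{j:\phi_j\ne0\}$. The average of $\nu_i$ over $i\in I$ is $\bar\nu_I$. A vector $\nu$ is called sub-Gaussian if $E\exp((v^t\nu)^2/C^2)\le2$ for all unit $v$. Finally, $e_j$ is the $j$th basis vector and $\bar\Phi$ is the standard normal tail.

Section 2 treats one phase and Section 3 the multiphase model. Section 4 selects the number of phases. Section 5 shows that the conditions are necessary. The proofs are collected in Section 6.

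## 2 Adaptive LASSO quantile for a single phase

The numbers $p,s,m,\phi_{\min}$ may depend on $n$. Throughout the paper,
$$2\le s\le p,\quad n\ge3m,\quad s^3\log^6n=o(m),\quad s\log(pn)=o\big(m\min(1,\phi_{\min}^2)\big).\tag{2}$$
Put $h=[m/30]$, $q=s\log n$ and $\delta_n=q^{1/2}m^{-1/6}$. Then $\delta_n^2\log n\to0$.

Within a phase the observations are independent copies of a pair $(X,Y)$ that follows (1) and satisfies the following assumptions, for a fixed $B$.

**(A1)** The first coordinate of $X$ is 1, and $E\exp((v^tX)^2/B^2)\le2$ for all unit $v$.

**(A2)** There is $f:\mathbb R^p\to[0,B]$ such that $|P[\varepsilon\le t\mid X]-\tau-f(X)t|\le Bt^2$ for all real $t$. The eigenvalues of $H=E[f(X)XX^t]$ are at least $1/B$.

**(A3)** The set $\mathcal A=\mathcal A(\phi^0)$ has at most $s$ elements, and $|\phi^0_j|\ge\phi_{\min}$ for $j\in\mathcal A\setminus\{1\}$.

The first part of (A2) holds if the conditional density is bounded and Lipschitz near zero, uniformly in $X$. Heteroscedastic errors and arbitrary tails are allowed.

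For an interval $I$ with $|I|\ge h$, let $\check\phi_I$ minimize
$$|I|^{-1}\sum_{i\in I}\rho(Y_i-X_i^t\phi)+C_1\big(\log(pn)/|I|\big)^{1/2}\|\phi\|_1,$$
as in Belloni and Chernozhukov (2011). Put $t_n=C_2(s\log(pn)/m)^{1/2}$. The constants $C_1$, and then $C_2$, are chosen large enough in terms of $B$ and $\tau$. For $g>0$ and $0\le\lambda_n\le m^{1/3}t_n^g$, the adaptive LASSO quantile estimator is
$$\hat\phi_I\in\arg\min_\phi\Big\{\sum_{i\in I}\rho(Y_i-X_i^t\phi)+\lambda_n\sum_{j\ge2}\hat\omega_j|\phi_j|\Big\}.\tag{3}$$
Here $\hat\omega_j=|\check\phi_{I,j}|^{-g}$ if $|\check\phi_{I,j}|>t_n$. Otherwise the weight is infinite, meaning that $\phi_j=0$ is imposed. The oracle estimator $\tilde\phi_I$ minimizes the unpenalized sum over vectors supported in $\mathcal A$. Ties are broken by a fixed measurable rule.

### 2.1 Oracle properties

Let $\xi_i=H_{\mathcal A}^{-1}X_{i,\mathcal A}\psi(\varepsilon_i)$. The next representation is of a classical kind (He and Shao, 2000). We prove it because we need an explicit probability bound under (A2).

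**Theorem 2.1.** *Suppose that (A1)–(A3) hold on $I$ and that $|I|\ge h$. With probability at least $1-Cn^{-3}$, we have $\mathcal A(\hat\phi_I)=\mathcal A$ and*
$$\|\hat\phi_I-\phi^0\|\le C\sqrt{q/|I|},\qquad\|(\hat\phi_I-\phi^0)_{\mathcal A}-\bar\xi_I\|\le C\delta_n|I|^{-1/2}.$$
*The same holds for $\tilde\phi_I$.*

### 2.2 Behavior of the score

Put $\Psi(\phi)=E[X\psi(Y-X^t\phi)]$.

**Lemma 2.2.** *Assume (A1) and (A2).*

*(i) For all $u\in\mathbb R^p$,*
$$\|\Psi(\phi^0+u)+Hu\|\le C\|u\|^2,\qquad\|\Psi(\phi^0+u)\|\le C\min(\|u\|,1),$$
$$-u^t\Psi(\phi^0+u)\ge c\|u\|\min(\|u\|,1).$$
*Moreover, $P[a\le\varepsilon\le b\mid X]\le B(b-a+a^2+b^2)$ for $a\le b$.*

*(ii) Let $R_i$ be independent, with $|R_i|\le|v^tX_i|1_{\mathcal B_i}$ for a unit vector $v$ and events $\mathcal B_i$. Let $\pi_i$ be the $L^2$ norm of $P[\mathcal B_i\mid X_i]$. With probability at least $1-2e^{-x}$,*
$$\Big|\sum_i(R_i-ER_i)\Big|\le C\Big(x\sum_i\pi_i\Big)^{1/2}+Cx.$$

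## 3 Adaptive LASSO quantile for the multiphase model

Let $0=l_0^0<l_1^0<\dots<l_{K+1}^0=n$, with $K\ge0$ unknown, and
$$Y_i=X_i^t\phi_r^0+\varepsilon_i,\qquad i\in I_r=(l_{r-1}^0,l_r^0].$$
The observations are independent, and each phase is as in Section 2. The laws of the design and of the errors may differ between phases. The objects of phase $r$ are written $\mathcal A_r,H_r,\Psi_r$. Put $n_r=|I_r|$ and $\Delta_r=\phi_{r+1}^0-\phi_r^0$. For a number $\kappa\in(0,1]$, which may depend on $n$, we assume:

**(A4)** $n_r\ge m$ for $r\le K+1$, and $\|\Delta_r\|\ge\kappa$ for $r\le K$.

Let $\mathcal P_n$ be the class of all such laws. Define
$$N=[n/m],\qquad L=\log(Ns),\qquad\mathcal E=m\kappa^2,\qquad\mathcal I=\frac{\mathcal E^2}{\mathcal E+s}.$$
Since $\mathcal I$ is of order $\min(\mathcal E,\mathcal E^2/s)$, the relation $\mathcal I\gg x$ is equivalent to $m\kappa^2\gg x+\sqrt{sx}$. We define $\mathcal E_r$ and $\mathcal I_r$ in the same way from $\kappa_r=\min(\|\Delta_r\|,1)$. Thus $\mathcal I_r\ge\mathcal I$.

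For every $i\le n$, including those outside $I_r$, put
$$\xi_{r,i}=H_{r,\mathcal A_r}^{-1}X_{i,\mathcal A_r}\psi(Y_i-X_i^t\phi_r^0),\qquad U_r=n_r^{-1/2}\sum_{i\in I_r}\xi_{r,i}.$$
The covariance matrix of $U_r$ is
$$\Sigma_r=\tau(1-\tau)H_{r,\mathcal A_r}^{-1}\Upsilon_{r,\mathcal A_r}H_{r,\mathcal A_r}^{-1},$$
where $\Upsilon_r$ is the value of $E[XX^t]$ in phase $r$. Its eigenvalues lie in $[c,C]$. Let $Z=(Z_1,\dots,Z_{K+1})$ have independent blocks $Z_r\sim\mathcal N(0,\Sigma_r)$.

Consider any estimator $(\hat K,\hat\phi_1,\dots,\hat\phi_{\hat K+1})$. Let $\mathcal S_n$ be the event that $\hat K=K$ and $\mathcal A(\hat\phi_r)=\mathcal A_r$ for all $r$. On this event let $T$ have blocks $T_r=\sqrt{n_r}(\hat\phi_r-\phi_r^0)_{\mathcal A_r}$. We study two properties.

**(O) Joint oracle properties.** With $R$ ranging over all rectangles, that is, products of intervals,
$$\sup_{\mathcal P_n}\sup_R\big|P[\mathcal S_n,\ T\in R]-P[Z\in R]\big|\to0.$$

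**(E) Oracle equivalence.** For every $x>0$,
$$\inf_{\mathcal P_n}P\Big[\mathcal S_n,\ \max_r\sqrt{n_r}\,\|\hat\phi_r-\tilde\phi_{I_r}\|_\infty\le x\Big]\to1.$$

Property (O) contains sparsity and asymptotic normality in each phase, which are the conclusions of Ciuperca's theorem. It also says that simultaneous intervals for all active coefficients, with the oracle's widths, have the oracle's coverage.

Divide the sample into blocks $G_k=((k-1)h,kh]$. A preliminary estimator $(\hat K,\hat k_1,\dots,\hat k_{\hat K})$ is called *valid* if $\hat K=K$ and
$$l_r^0\in\mathcal Z_r:=G_{\hat k_r}\cup G_{\hat k_r+1}\cup G_{\hat k_r+2}\qquad\text{for all }r\le K.$$
In this section we assume that $\mathcal I\gg L$ and that the preliminary estimator is valid with probability tending to one. It may depend on the data in any way. Section 4 supplies one under no further assumption.

**Step 1: windows and cores.** The $r$th window consists of $\mathcal Z_r$ and the eight outer blocks $G_a^-=G_{\hat k_r-a}$ and $G_a^+=G_{\hat k_r+2+a}$, $1\le a\le4$. Removing the windows from the sample leaves intervals $\mathcal C_1,\dots,\mathcal C_{\hat K+1}$, called cores. Under validity, window $r$ lies within distance $7h$ of $l_r^0$. Hence $G_a^-\subset I_r$, $G_a^+\subset I_{r+1}$, $\mathcal C_r\subset I_r$ and $|\mathcal C_r|\ge n_r/2$.

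**Step 2: change-points.** In window $r$, put $\hat\phi_\pm=\hat\phi_{G_1^\pm}$, $S=\mathcal A(\hat\phi_-)\cup\mathcal A(\hat\phi_+)$ and
$$\hat H_\pm=\frac{m^{1/6}}{2h}\sum_{i\in G_2^\pm}X_{i,S}X_{i,S}^t\,1\{|Y_i-X_i^t\hat\phi_\pm|\le m^{-1/6}\}.$$
Stack the two vectors $\hat H_\pm^{-1}X_{i,S}\psi(Y_i-X_i^t\hat\phi_\pm)$ into one vector $\zeta_i$. Let $\hat\mu=\bar\zeta_{G_3^+}-\bar\zeta_{G_3^-}$, and let $j^*$ maximize $|\hat\mu_j|$. Set
$$\hat v=\frac{\hat\mu}{\|\hat\mu\|}+\operatorname{sgn}(\hat\mu_{j^*})e_{j^*},\qquad w_i=\hat v^t\Big(\zeta_i-\frac{\bar\zeta_{G_4^-}+\bar\zeta_{G_4^+}}2\Big),\qquad\hat l_r\in\arg\min_{l\in\mathcal Z_r}\sum_{i\in\mathcal Z_r,\,i\le l}w_i.$$

**Step 3: coefficients.** Let $\hat I_r=(\hat l_{r-1},\hat l_r]$, with $\hat l_0=0$ and $\hat l_{\hat K+1}=n$, and let $\hat n_r=|\hat I_r|$. The estimator $\hat\phi_r^*$ vanishes outside $A=\mathcal A(\hat\phi_{\mathcal C_r})$, and
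$$(\hat\phi_r^*)_A=(\hat\phi_{\mathcal C_r})_A+\hat n_r^{-1}\hat H_A^{-1}\sum_{i\in\hat I_r\setminus\mathcal C_r}X_{i,A}\psi(Y_i-X_i^t\hat\phi_{\mathcal C_r}).\tag{4}$$
Here $\hat H$ is the matrix $\hat H_-$ of window $r$, or $\hat H_+$ of the last window if $r=\hat K+1$. There is no correction if $\hat K=0$. If a step is undefined, the output is arbitrary.

The matrices $\hat H_\pm$ are those of Powell (1991), and (4) is a one-step correction in the sense of Bickel (1975). Projection on an estimated direction comes from T. Wang and Samworth (2018). Cho and Li (2026) use each of the two kinds of direction appearing in $\hat v$. We add them so that a change-point is located more precisely whenever a misplaced observation would strongly bias one coefficient. To express this, put
$$\beta_r=\max\big(\|E\xi_{r,l_r^0+1}\|_\infty,\ \|E\xi_{r+1,l_r^0}\|_\infty\big),\qquad\gamma_r=\beta_r+\sqrt{\mathcal I_r/m}.$$
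Since $1\le L\le\log n$ and $\mathcal I\gg L$, we can fix a sequence $\Lambda$ with
$$2L\le\Lambda\le2\log n,\qquad\Lambda\to\infty,\qquad\Lambda=o(\mathcal I).\tag{5}$$
Then $Nse^{-\Lambda}\to0$ and $\sqrt{\Lambda/m}=o(\gamma_r)$.

**Lemma 3.1.** *Fix $r\le K$ and one of the three valid positions of window $r$. There is an event $\mathcal G_r$, determined by the outer blocks, with $P[\mathcal G_r^c]\le Cse^{-\Lambda}$, on which the following hold.*

*(i) $S=\mathcal A_r\cup\mathcal A_{r+1}$ and $\|\hat H_--H_{r,S}\|+\|\hat H_+-H_{r+1,S}\|\le Cm^{-1/6}$.*

*(ii) Given the outer blocks, the $w_i$, $i\in\mathcal Z_r$, are independent, and sub-Gaussian after centering. Their means are at most $-c\gamma_r$ for $i\le l_r^0$ and at least $c\gamma_r$ for $i>l_r^0$.*

**Theorem 3.2.** *There are events $\Omega_n$, with $P[\Omega_n]\to1$, such that for all $r\le K$ and $x>0$,*
$$P\big[\Omega_n,\ |\hat l_r-l_r^0|\ge x\gamma_r^{-2}\big]\le6e^{-cx}.$$
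*Here $\gamma_r^{-2}\le\kappa_r^{-2}+s/(m\kappa_r^4)$. In particular, $\hat l_r-l_r^0=O_P(1)$ for a fixed jump.*

Let $J_b=(\min(l_b^0,\hat l_b),\max(l_b^0,\hat l_b)]$, and let $T$ now refer to (4). Sums over $b$ run over $\{r-1,r\}\cap\{1,\dots,K\}$.

**Lemma 3.3.** *The events $\Omega_n$ can be chosen inside $\mathcal S_n$ and such that, on $\Omega_n$, for all $r$ and $j\in\mathcal A_r$,*
$$|T_{r,j}-U_{r,j}|\le C\delta_n+\frac C{\sqrt m}\sum_b\Big(\gamma_b|J_b|+\Big|\sum_{i\in J_b}\xi_{r,i,j}\Big|\Big).$$
*The same bound holds if $T_r$ is normalized by $\sqrt{\hat n_r}$.*

The maximum of these differences need not tend to zero. The next lemma asks only that each coordinate rarely cross a given level, relative to the Gaussian tail at that level.

**Lemma 3.4.** *Let $T,U,Z$ be sequences of random vectors in $\mathbb R^D$, where $D$ may grow. Let $Z$ be centered Gaussian, with unit variances and covariance matrix of norm at most $C$. Suppose that $\sup_R|P[U\in R]-P[Z\in R]|\to0$, that $P[\Omega]\to1$, and that for some $\eta\to0$,*
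$$P\big[\Omega,\ |U_k-x|\le|T_k-U_k|\big]\le\eta\big(\bar\Phi(|x|)+1/D\big)\qquad(k\le D,\ x\in\mathbb R).\tag{6}$$
*Then $\sup_R|P[T\in R]-P[Z\in R]|\to0$.*

We can now state the main result.

**Theorem 3.5.** *Assume (2), (A1)–(A4) and $\mathcal I\gg L$.*

*(i) The estimator (4) has property (O). This remains true with $\sqrt{\hat n_r}$ in place of $\sqrt{n_r}$.*

*(ii) We have*
$$\max_r\sqrt{n_r}\,\|\hat\phi_r^*-\tilde\phi_{I_r}\|_\infty=O_P\Big(\delta_n+\sqrt{L\log N/\mathcal I}\Big).$$
*In particular, it has property (E) if $\mathcal I\gg L\log N$.*

## 4 Selection of the number of phases

For $3\le k\le[n/h]-2$, define
$$V_k=m\,(\hat\phi_{G_{k+1}}-\hat\phi_{G_{k-1}})^t(\hat\phi_{G_{k+2}}-\hat\phi_{G_{k-2}}).$$
As in the cross-split statistic of Cho and Li (2026), the two factors are independent, so no variance has to be subtracted. Call $k$ *marked* if $V_k>C_3\sqrt{\Lambda(s+\Lambda)}$, where $\Lambda$ satisfies (5) and $C_3$ is a large constant. Let $\hat k_1<\dots<\hat k_{\hat K}$ be the marked indices $k$ for which none of $k-4,\dots,k-1$ is marked.

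**Theorem 4.1.** *Assume (2), (A1)–(A4) and $\mathcal I\gg L$. This preliminary estimator is valid with probability tending to one. In particular, $P[\hat K=K]\to1$.*

**Remark 4.2.** If $L\to\infty$, one may take $\Lambda=2L$. The whole procedure then uses no information on $\kappa$ or $K$.

## 5 Necessity of the conditions

**Theorem 5.1.** *Assume (2), and let $B$ be large enough in terms of $\tau$.*

*(i) If some estimator has property (O), then $\mathcal I\gg L$.*

*(ii) If some estimator has property (E), then $\mathcal I\gg L\log N$.*

Together with Theorems 3.5 and 4.1, this gives the two equivalences announced in the introduction.

The proof uses the following submodel. Apart from the intercept, the regressors are independent uniform signs. The errors are independent of them, with density $J\exp(-\rho(t))$, where $J=\tau(1-\tau)$. Then (A1) and (A2) hold, $H=J\,\mathrm{Id}$, and the coordinates of $Z$ are independent with variance $1/J$.

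Let the first $s$ coordinates of $\phi^\circ$ equal $\phi_{\min}+1$ and the others vanish. Let $P_u$ be the law of one observation with coefficient $\phi^\circ+u$. Put $s'=[s/2]$. Let $\Delta$ have independent uniform entries $\pm\kappa/\sqrt{s'}$ in positions $s-s'+1,\dots,s$, and zeros elsewhere. Define the mixture $M_k=E_\Delta P_\Delta^{\otimes k}$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence, and use the same letter for a law and its density.

**Lemma 5.2.** *We have $\mathrm{KL}(M_m,P_0^{\otimes m})\le C(\mathcal I+1)$. For $1\le d\le m$ and $|a|\le1$,*
$$\mathrm{KL}\big(M_{d+m},\,P_{ae_1}^{\otimes d}\otimes M_m\big)\le Cd\Big(\frac{\mathcal I+1}m+a^2\Big).$$

**Lemma 5.3.** *As $a\to0$, the variable $\log(P_{ae_1}/P_0)$ is bounded by $|a|$. Under $P_0$ it has mean $-Ja^2/2+O(|a|^3)$ and second moment $Ja^2+O(|a|^3)$. Also,*
$$\int\sqrt{P_0P_{ae_1}}=1-Ja^2/8+O(|a|^3).$$
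*If $z\to\infty$, $z^6=o(k)$ and $a=2z/\sqrt{Jk}$, then, uniformly for bounded $x$,*
$$\int\min\big(e^xP_0^{\otimes k},\,e^{-x}P_{ae_1}^{\otimes k}\big)=(2+o(1))\bar\Phi(z).$$

## 6 Proofs

We first recall the external results that we use.

**Lemma 6.1** (Chernozhukov, Chetverikov, Kato and Koike, 2023, Theorem 3.1 of the arXiv version). *Let $\nu_1,\dots,\nu_n\in\mathbb R^D$ be independent and centered, and let $B_n\ge1$. Suppose that for all $i,j$,*
$$Ee^{|\nu_{ij}|/B_n}\le2,\qquad n^{-1}\sum_iE\nu_{ij}^2\ge b_1>0,\qquad n^{-1}\sum_iE\nu_{ij}^4\le b_2B_n^2.$$
*On rectangles, the law of $n^{-1/2}\sum_i\nu_i$ differs from the centered Gaussian law with the same covariance by at most $C(b_1,b_2)(B_n^2\log^5(Dn)/n)^{1/4}$.*

For independent centered sub-Gaussian vectors $\nu_i\in\mathbb R^D$ and a unit vector $v$, with probability at least $1-3e^{-x}$,
$$\max_{k'\le k}\Big|v^t\sum_{i\le k'}\nu_i\Big|\le C\sqrt{kx},\qquad\Big\|\sum_{i\le k}\nu_i\Big\|\le C\sqrt{k(D+x)}.\tag{7}$$
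Ville's inequality for the exponential supermartingale gives, for $\gamma,x>0$,
$$P\Big[\exists k:\ v^t\sum_{i\le k}\nu_i\ge x+\gamma k\Big]\le e^{-c\gamma x}.\tag{8}$$
For laws $P,Q$, an event $\mathcal B$ and $x>0$, data processing gives
$$Q[\mathcal B]\log\frac1{P[\mathcal B]}\le\mathrm{KL}(Q,P)+\log2,\qquad Q[Q>e^xP]\le\frac{\mathrm{KL}(Q,P)+\log2}x.\tag{9}$$

When we fix the positions of windows, Steps 1–3 are performed with these deterministic positions. Under validity, the actual quantities agree with one of three versions for a window, and with one of at most nine for a phase. We take union bounds over these versions and never condition on the preliminary estimator.

### 6.1 Theorem proofs

**Proof of Theorem 2.1.** Put $k=|I|$.

*Step I: selection.* We use the convexity argument of van de Geer (2008). By Lemma 2.2(i), the expected excess loss at $\phi^0+u$ is at least $c_0\|u\|^2$ for $\|u\|\le1$. Put $\lambda=C_1\sqrt{\log(pn)/k}$ and $R=8\lambda s/c_0$.

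Let $F$ be the supremum, over $\|u\|_1\le R$, of the absolute centered sum of the excess losses. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give, with independent uniform signs $\sigma_i$ and $y>0$,
$$Ee^{yF}\le E\exp\Big(4yR\Big\|\sum_i\sigma_iX_i\Big\|_\infty\Big)\le2p\,e^{Cy^2R^2k}.$$
For large $C_1$, therefore, $F/k\le\lambda R/4$ with probability at least $1-n^{-3}$.

Let $u=y(\check\phi_I-\phi^0)$, with the largest $y\le1$ for which $\|u\|_1\le R$ and $\|u\|\le1$. By convexity, the criterion at $\phi^0+u$ is at most its value at $\phi^0$. Hence
$$c_0\|u\|^2+\lambda\|u\|_1\le\lambda R/4+2\lambda\sqrt s\|u\|\le\lambda R/2+c_0\|u\|^2/2.$$
Thus $\|u\|_1\le R/2$ and $\|u\|^2\le8\lambda^2s/c_0^2=o(1)$, which forces $y=1$. So $\|\check\phi_I-\phi^0\|\le t_n=o(\phi_{\min})$, and (3) is a minimization over vectors supported in $\mathcal A$. On these vectors the penalty has Lipschitz constant at most $m^{1/3}\sqrt s\le C\delta_n\sqrt k$.

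*Step II: expansion.* We now restrict all vectors to $\mathcal A$. Let $\varrho=C'\sqrt{q/k}$, with $C'$ large, and $t=\varrho^2$. For $\|u\|\le\varrho$ and $\|v\|=1$, put
$$R_i(u,v)=\frac{\rho(\varepsilon_i-X_i^t(u+tv))-\rho(\varepsilon_i-X_i^tu)}t+X_i^tv\,\psi(\varepsilon_i).$$
This equals $X_i^tv\int_0^1[\psi(\varepsilon_i)-\psi(\varepsilon_i-X_i^t(u+ytv))]\,dy$. Consequently $ER_i=v^tH_{\mathcal A}u+O(\varrho^2)$ and
$$|R_i|\le|X_i^tv|\,1\{|\varepsilon_i|\le|X_i^tu|+t|X_i^tv|\}.$$

Apply Lemma 2.2(ii), with $\pi_i\le C\varrho$ and $x=Cq$, on a net of mesh $n^{-3}$ in $(u,v)$. The net has at most $e^{Cq}$ points. The function $R_i$ is $Cn\|X_{i,\mathcal A}\|$-Lipschitz, and $\max_i\|X_{i,\mathcal A}\|\le C\sqrt q$ with probability at least $1-n^{-3}$. So discretization costs $O(1)$.

Let $\mathcal R(u)$ be the criterion (3) at $\phi^0+u$. Since $\sqrt{k\varrho q}+q+k\varrho^2=O(\delta_n\sqrt k)$, we obtain, uniformly in $(u,v)$,
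$$\frac{\mathcal R(u+tv)-\mathcal R(u)}t=kv^tH_{\mathcal A}(u-\bar\xi_I)+O(\delta_n\sqrt k).\tag{10}$$
Relation (10) and the bound $\|\bar\xi_I\|\le C\sqrt{q/k}$ hold with probability at least $1-Cn^{-3}$.

If $\|u\|=\varrho$ and $v=-u/\varrho$, then (10) is negative for large $C'$. By convexity along rays, all minimizers lie in the ball of radius $\varrho$. At a minimizer, (10) is nonnegative for every $v$, which gives the expansion. Since $\varrho=o(\phi_{\min})$, no active slope is estimated by zero. Step II with $\lambda_n=0$ treats $\tilde\phi_I$. ∎

**Proof of Theorem 3.2.** Let $\Omega_n$ be the intersection of three events: the preliminary estimator is valid; the conclusion of Theorem 2.1 holds for every interval of length at least $h$ inside a phase; and every $\mathcal G_r$ holds at each of its three positions. Then
$$P[\Omega_n^c]\le o(1)+C/n+CNse^{-\Lambda}\to0.$$

Fix a position and condition on outer blocks in $\mathcal G_r$. If $\hat l_r-l_r^0\ge y>0$, then for some $k\ge y$ the sum of the $w_i$ over $(l_r^0,l_r^0+k]$ is nonpositive. The centered sum is then at most $-c\gamma_rk\le-c\gamma_r(y+k)/2$. By (8), this has probability at most $e^{-c\gamma_r^2y}$. The other side is symmetric, so
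$$P[\mathcal G_r,\ |J_r|\ge y]\le2e^{-c\gamma_r^2y}.\tag{11}$$
Sum over the three positions, and note that $m/\mathcal I_r=\kappa_r^{-2}+s/(m\kappa_r^4)$. ∎

**Proof of Theorem 3.5.** *(i)* The dimension of $U=(U_r)_r$ is $D\le Ns\le n$. For $i\in I_r$, place $\sqrt{n/n_r}\,\xi_{r,i}$ in block $r$ and zeros in the other blocks. Lemma 6.1 applies with $B_n^2=Cn/m$, and gives
$$\sup_R|P[U\in R]-P[Z\in R]|\le C(\log^5n/m)^{1/4}\to0.$$
Divide every coordinate of $T,U,Z$ by the standard deviation of the corresponding coordinate of $Z$. By Lemma 3.4, it remains to prove (6).

Fix $r$, $j$ and the positions of the windows adjacent to phase $r$. Write $U$ for the standardized coordinate. Let
$$F_b=\max_{J'}\Big(\Big|\sum_{i\in J'}\xi_{r,i,j}\Big|-2\gamma_b|J'|\Big),$$
where $J'$ ranges over the intervals $(l,l_b^0]$ and $(l_b^0,l]$ contained in window $b$, including the empty one. By Lemma 3.3, the difference in (6) is bounded by one of the versions of
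$$W=C\delta_n+Cm^{-1/2}\sum_b(\gamma_b|J_b|+F_b).$$
Both $W$ and $\mathcal G=\bigcap_b\mathcal G_b$ depend only on the windows. It suffices to bound $P[\mathcal G,|U-x|\le W]$.

Put $y=\operatorname{sgn}(x)\min(|x|,2\sqrt L)$, and define the Cramér tilt $dP^y=e^{yU}dP/Ee^{yU}$. A cumulant expansion gives
$$Ee^{yU}=\exp\big(y^2/2+O(|y|^3/\sqrt m)\big)\le Ce^{y^2/2}.$$
Under $P^y$ the observations remain independent, and only those in $I_r$ change law. The density of each new law with respect to the old one is within $C|y|/\sqrt m$ of 1 in $L^2$. By the Cauchy–Schwarz inequality, a sub-Gaussian function of one observation remains sub-Gaussian, and its mean moves by $O(\sqrt{L/m})=o(\gamma_b)$.

Lemma 3.1(ii) therefore remains true under $P^y$ for every value of the outer blocks in $\mathcal G_b$. So (11) holds under $P^y$ too. Also $|E^y\xi_{r,i,j}|\le\gamma_b$ throughout window $b$, so (8) gives $P^y[F_b>t]\le4e^{-c\gamma_bt}$. Since $\gamma_b\sqrt m\ge\sqrt{\mathcal I}$,
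$$P^y[\mathcal G,\ W>C\delta_n+t]\le Ce^{-c\sqrt{\mathcal I}\,t}.\tag{12}$$

Condition on the windows. The core contributes to $U$ at least $n_r/2$ independent identically distributed terms. Before division by $\sqrt{n_r}$, they have variance $1+o(1)$ and bounded third moment under $P^y$. By the Berry–Esseen theorem, the conditional probability of $|U-x|\le W$ is at most $C(W+m^{-1/2})$. On that event $e^{-yU}\le e^{-y^2+|y|W}$. Thus
$$P[\mathcal G,|U-x|\le W]\le Ce^{-y^2/2}E^y\big[1_{\mathcal G}e^{|y|W}(W+m^{-1/2})\big]\le Ce^{-y^2/2}\big(\delta_n+\mathcal I^{-1/2}\big).$$
The last step uses (12), $|y|=o(\sqrt{\mathcal I})$ and $|y|\delta_n\to0$.

If $|x|\le2\sqrt L$, then $e^{-y^2/2}\le C\sqrt L\,\bar\Phi(|x|)$. Otherwise $e^{-y^2/2}=e^{-2L}\le1/D$. Hence (6) holds with
$$\eta=C\sqrt L\,(\delta_n+\mathcal I^{-1/2})\to0.$$
The argument covers both normalizations.

*(ii)* Let $x\ge1$ and $d_b=Cx\log N/\gamma_b^2$. By Theorem 3.2, $|J_b|\le d_b$ for all $b$, except with probability $Ce^{-x}+o(1)$. Apply the maximal inequality in (7) on both sides of each $l_b^0$, and take a union bound over $O(Ns)$ coordinates. Outside a further event of probability $Ce^{-x}$,
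$$\Big|\sum_{i\in J_b}\xi_{r,i,j}\Big|\le\gamma_bd_b+C\sqrt{d_bxL}\qquad\text{for all }r,b,j.$$
Lemma 3.3 now gives $\|T-U\|_\infty\le C\delta_n+Cx\sqrt{L\log N/\mathcal I}$. Finally, Theorem 2.1 gives $\sqrt{n_r}(\tilde\phi_{I_r}-\phi_r^0)_{\mathcal A_r}=U_r+O(\delta_n)$ for all $r$. ∎

**Proof of Theorem 4.1.** Define $k_r$ by $l_r^0\in G_{k_r}$. These indices are at least 30 apart and lie in the range where $V_k$ is defined. Consider an index $k$ that equals some $k_r$, or is at distance at least 3 from all of them. Put $\Delta=\Delta_r$ in the first case and $\Delta=0$ in the second.

By Theorem 2.1, the factors of $V_k$ are $\Delta+\nu_1+O(\delta_n/\sqrt m)$ and $\Delta+\nu_2+O(\delta_n/\sqrt m)$. Here $\nu_1,\nu_2$ are independent differences of centered block averages, with at most $2s$ nonzero coordinates. By (7), with probability at least $1-Ce^{-\Lambda}$,
$$\|\nu_a\|\le C\sqrt{(s+\Lambda)/m},\qquad|\Delta^t\nu_a|\le C\|\Delta\|\sqrt{\Lambda/m},\qquad|\nu_1^t\nu_2|\le C\|\nu_1\|\sqrt{\Lambda/m}.$$
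So, with probability tending to one, for all these $k$,
$$\big|V_k-m\|\Delta\|^2\big|\le C\sqrt{m\|\Delta\|^2\Lambda}+C\sqrt{\Lambda(s+\Lambda)}.$$

By (5), $\sqrt{\Lambda(s+\Lambda)}=o(\mathcal E)$. Hence every $k_r$ is marked, and every marked index is within distance 2 of some $k_r$. Exactly one index is retained near each $k_r$, and it belongs to $\{k_r-2,k_r-1,k_r\}$. ∎

**Proof of Theorem 5.1.** Suppose that the conclusion fails. Along a subsequence, for a constant $M\ge1$, we have $\mathcal I\le ML$ in (i), or $\mathcal I\le ML\log N$ in (ii).

If $L$ is bounded along a further subsequence, so is $\mathrm{KL}(P_0^{\otimes(n-m)}\otimes M_m,P_0^{\otimes n})$. By (9), the probability of $\hat K=1$ cannot then tend to 1 under the first law and to 0 under the second. This contradicts both (O) and (E). We may therefore assume that $L\to\infty$, and that either $s>N$ throughout or $s\le N$ throughout.

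*Step I: part (i) when $s>N$.* Here $s\to\infty$ and $\mathcal I\le2M\log s$. Fix $t\ge1$ and put $d=[tm/\log s]$. Consider the mixtures of one-break models
$$Q=P_0^{\otimes(n-m-d)}\otimes M_{m+d},\qquad P=P_0^{\otimes(n-m)}\otimes M_m.$$
Lemma 5.2 gives $\mathrm{KL}(Q,P)\le CMt$. Define $z$ by $\bar\Phi(z)=1/(s-s')$, so that $z^2\sim2\log s$. Let
$$\mathcal B=\Big\{\hat K=1,\ \max_{j\le s-s'}(\hat\phi_{2,j}-\phi_j^\circ)\le z/\sqrt{J(m+d)}\Big\}.$$
The true values of these coordinates do not depend on $\Delta$. Also $\bar\Phi(z\sqrt{m/(m+d)})/\bar\Phi(z)\to e^t$. Property (O) thus gives $Q[\mathcal B]\to e^{-1}$ and $P[\mathcal B]\to\exp(-e^t)$. By (9), $e^{t-1}\le CMt+\log2$. This is false for large $t$.

*Step II: a prior with many phases.* Cut the sample into $N'=[N/3]$ cells of length $3m$, and add the remaining observations to the first phase. Fix $d\le m$ and $a\ge0$, and put $k=2m-d$. Independently in each cell, draw $\Delta$ and two independent fair bits $\omega,\eta$. The first $k+\eta d$ observations of the cell have law $P_{\omega ae_1}$, and the others have law $P_\Delta$. Since $\Delta$ is orthogonal to $e_1$, every resulting model belongs to $\mathcal P_n$.

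After averaging over $\Delta$, the last $d+m$ observations of a cell have law
$$Q=M_{d+m}\quad\text{if }\eta=0,\qquad Q_\omega=P_{\omega ae_1}^{\otimes d}\otimes M_m\quad\text{if }\eta=1.$$

*Step III: part (i) when $s\le N$.* Here $N\to\infty$ and $\mathcal I\le2M\log N$. Choose $\bar\Phi(z)=1/N'$, $d=[m/z^2]$ and $a=2z/\sqrt{Jk}$. Then $z^2d/k\to1/2$.

In every cell but the first, guess $\omega=1$ if the estimated intercept of its first phase exceeds $\phi_1^\circ+a/2$, and $\omega=0$ otherwise. For given parameters, all guesses are correct exactly when $T$ lies in a certain rectangle. Under the law of $Z$, the errors are independent, with probabilities $\bar\Phi(z\sqrt{1+\eta d/k})\sim e^{-\eta/4}/N'$. Averaging (O) over the prior yields
$$P[\text{all guesses correct}]\to\exp\big(-(1+e^{-1/4})/2\big).\tag{13}$$

We show that no rule does this well. Put $\bar Q_\omega=(Q+Q_\omega)/2$. The cells are independent, so the best success probability is $(1-\mathfrak e)^{N'-1}$, where
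$$\mathfrak e=\tfrac12\int\min\big(P_0^{\otimes k}\bar Q_0,\ P_{ae_1}^{\otimes k}\bar Q_1\big).$$
Integrate over the first $k$ observations by Lemma 5.3, on the set where $|\log(\bar Q_0/\bar Q_1)|\le2x$. The complement of this set contributes at most $2e^{-x}$ to $\int\sqrt{\bar Q_0\bar Q_1}$. Letting $x\to\infty$, we get
$$\liminf N'\mathfrak e\ge\liminf\int\sqrt{\bar Q_0\bar Q_1}.\tag{14}$$
The identity $4\bar Q_0\bar Q_1-(Q+\sqrt{Q_0Q_1})^2=Q(\sqrt{Q_0}-\sqrt{Q_1})^2$ implies
$$2\sqrt{\bar Q_0\bar Q_1}\ge Q+\sqrt{Q_0Q_1}+Q\,\frac{(\sqrt{Q_0}-\sqrt{Q_1})^2}{2Q+Q_0+Q_1}.\tag{15}$$

Since $dJa^2\to2$, Lemma 5.3 shows that $\int\sqrt{Q_0Q_1}\to e^{-1/4}$. It also shows that $\log(Q_1/Q_0)$ converges in law to $\mathcal N(-1,2)$ under $Q_0$. By Lemma 5.2, $\mathrm{KL}(Q,Q_0)$ is bounded. Hence (9) provides constants $x_1,x_2>0$ such that, eventually,
$$Q[Q>x_1Q_0]\le\tfrac14,\qquad Q\big[|\log(Q_1/Q_0)|\le x_2\big]\le\tfrac14.$$
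The integral of the last term of (15) is then at least
$$\frac12\inf_{|\log y|>x_2}\frac{(1-\sqrt y)^2}{2x_1+1+y}>0.$$
By (14), $\liminf N'\mathfrak e>(1+e^{-1/4})/2$. This contradicts (13).

*Step IV: part (ii).* Use the prior of Step II with $a=0$ and $d=[\theta m/L]$, for a small constant $\theta\le1$. Put $a^*=\sqrt{\theta\log N/d}$ if $s\le N$, and $a^*=0$ otherwise. Let $Q^*$ be obtained from $Q$ by adding $a^*$ to its first $d$ responses.

Conditionally on $\Delta$, and hence unconditionally, $\mathrm{KL}(Q^*,Q)\le C\theta\log N$. Translating these responses back and applying Lemma 5.2 gives $\mathrm{KL}(Q^*,Q_0)\le CM\theta\log N$. Choose $\theta$ so that both bounds are at most $(\log N)/20$.

Let $\tilde\phi'$ and $\tilde\phi''$ be the oracle estimators on the last $m$ and the last $d+m$ observations of the cell. Given $\Delta$, their expansions in Theorem 2.1 fail with $Q$-probability at most $Cn^{-3}$. By (9), they fail with $Q^*$-probability at most $1/20$. Number these $d+m$ observations from 1, and put $\xi_i=J^{-1}X_{i,\mathcal A}\psi(Y_i-X_i^t(\phi^\circ+\Delta))$. When the expansions hold,
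$$\sqrt m(\tilde\phi''-\tilde\phi')_{\mathcal A}=\frac{\sqrt m}{m+d}\sum_{i\le d}\xi_i-\frac d{(m+d)\sqrt m}\sum_{i>d}\xi_i+o(1).$$
Under $Q^*$, the second term has maximum norm $O_P(\sqrt L/L)=o_P(1)$. The first has maximum norm at least $\theta/\sqrt2+o_P(1)$, as follows.

- If $s\le N$, its first coordinate has mean $(1+o(1))\theta\sqrt{\log N/L}$ and variance $O(d/m)=o(1)$.
- If $s>N$, Lemma 6.1 applies because $d\gg\log^5n$. It gives $\max_jd^{-1/2}\sum_{i\le d}\xi_{i,j}\ge\sqrt{\log s}$ with probability tending to one, and $\log s\ge L/2$.

Thus $\mathcal B=\{\sqrt m\|\tilde\phi''-\tilde\phi'\|_\infty>\theta/2\}$ satisfies $Q^*[\mathcal B]\ge3/4$. By (9), each of the events $\{Q^*>16N^{1/5}Q\}$ and $\{Q^*>16N^{1/5}Q_0\}$ has $Q^*$-probability at most $1/4$. Therefore
$$\int_{\mathcal B}\min(Q,Q_0)\ge N^{-1/5}/64.$$

On $\mathcal B$, no vector is within $\theta/(4\sqrt m)$ of both candidate oracles, so an estimator must in effect guess $\eta$. The bits $\eta$ are independent given the data. Hence the prior probability of the event in (E), with $x=\theta/4$, is at most
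$$\big(1-N^{-1/5}/128\big)^{N'}\le e^{-1/768}<1.$$
This contradicts (E). ∎

### 6.2 Lemma proofs

**Proof of Lemma 2.2.** We have $\Psi(\phi^0+u)=E[X(\tau-P[\varepsilon\le X^tu\mid X])]$. The first bound follows from (A1) and (A2). The second follows from the first, because $\|H\|\le C$ and $\|\Psi\|\le C$. The third follows from the first for small $u$. It extends to all $u$ because $y\mapsto-u^t\Psi(\phi^0+yu)$ is nondecreasing. The bound on intervals follows from (A2), applied at $b$ and to the left limit at $a$.

For (ii), the Cauchy–Schwarz inequality gives $E|R_i|^k\le\pi_i(E|v^tX_i|^{2k})^{1/2}\le\pi_iC^kk!$ for $k\ge2$. Bernstein's inequality concludes. ∎

**Proof of Lemma 3.1.** We reveal the four pairs of outer blocks in order. The event $\mathcal G_r$ is the intersection of the events used below. There are $O(s)$ of them, and each fails with probability at most $Ce^{-\Lambda}$, since $n^{-3}\le e^{-\Lambda}$.

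*The matrices.* Theorem 2.1 gives $S=\mathcal A_r\cup\mathcal A_{r+1}$ and $\|u\|\le C\sqrt{q/m}$, where $u=\hat\phi_--\phi_r^0$. Put $b=m^{-1/6}$, so that $\sqrt{q/m}\le b^2$. By (A2),
$$P[|\varepsilon-X^tu|\le b\mid X]=2bf(X)+O\big(b^2+(X^tu)^2\big).$$
Thus $\hat H_-$ has conditional bias $O(b)$. Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathbb R^S$ bounds its deviation by $Cb^{-1}\sqrt{q/m}\le Cb$. The same holds for $\hat H_+$, which proves (i).

*The change in mean.* Given the first two pairs of blocks, the remaining $\zeta_i$ are independent and sub-Gaussian. Their mean changes at $l_r^0$ by a vector $\mu$, whose two halves are $\hat H_\pm^{-1}[\Psi_{r+1}(\hat\phi_\pm)-\Psi_r(\hat\phi_\pm)]_S$. We claim that
$$\|\mu\|\ge c\kappa_r,\qquad\beta_r\le\|\mu\|_\infty+C\sqrt{\mathcal I_r/m}.\tag{16}$$

Suppose first that $\mathcal E_r>C_*q$, with $C_*$ large. The vector $\hat\phi_--\phi_{r+1}^0$ is supported in $S$ and has norm at least $\kappa_r/2$. Lemma 2.2(i) gives $\|\Psi_{r+1}(\hat\phi_-)_S\|\ge c\kappa_r$ and $\|\Psi_r(\hat\phi_-)\|\le C\kappa_r/\sqrt{C_*}$. It also gives $\beta_r\le C\kappa_r\le C\sqrt{\mathcal I_r/m}$. So (16) holds.

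Suppose next that $\mathcal E_r\le C_*q$. By (2), $\|\Delta_r\|=\kappa_r<\phi_{\min}$, so $\mathcal A_r=\mathcal A_{r+1}=S$. Put $\Gamma=H_{r,S}^{-1}H_{r+1,S}$. By Lemma 2.2(i), part (i) above and Theorem 2.1, the half of $\mu$ associated with $\hat\phi_-$ equals
$$\Gamma\Delta_{r,S}+(\mathrm{Id}-\Gamma)\,h^{-1}\sum_{i\in G_1^-}\xi_{r,i}+O(\delta_n/\sqrt m).$$
By (7), the middle term is $O(\sqrt{\Lambda/m})$ in each coordinate, and also in the fixed direction of $\Gamma\Delta_{r,S}$. Moreover $\|\Gamma\Delta_{r,S}\|\ge c\kappa_r$ and $E\xi_{r,l_r^0+1}=\Gamma\Delta_{r,S}+O(q/m)$. The other half is treated by exchanging the two phases. Since $\Lambda=o(\mathcal I_r)$, (16) follows.

*The projection.* Put $\nu=\hat\mu-\mu$. By (7),
$$\|\nu\|\le C\sqrt{(s+\Lambda)/m},\qquad\|\nu\|_\infty\le C\sqrt{\Lambda/m},\qquad|\mu^t\nu|\le C\|\mu\|\sqrt{\Lambda/m}.$$
In particular $\hat\mu^t\mu\ge\|\mu\|^2/2$ and $\|\hat\mu\|\le2\|\mu\|+C\sqrt{s/m}$. Therefore
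$$\hat v^t\mu\ge\frac{c\kappa_r^2}{\kappa_r+\sqrt{s/m}}+\|\mu\|_\infty-2\|\nu\|_\infty\ge c\big(\sqrt{\mathcal I_r/m}+\|\mu\|_\infty\big)\ge c\gamma_r.$$
Finally, $\|\hat v\|\le2$. By (7), the fourth pair of blocks estimates the midpoint of the two projected means with error $O(\sqrt{\Lambda/m})=o(\gamma_r)$. This proves (ii). ∎

**Proof of Lemma 3.3.** By Theorem 3.2, we may add to $\Omega_n$ the event that $|J_b|\le C\Lambda/\gamma_b^2$ for all $b$. Then
$$|J_b|\kappa_b^2\le C\Lambda(1+s/\mathcal E_b)\le C(\Lambda+s)\le Cq.\tag{17}$$

Fix $r$ and the window positions, and put $A=\mathcal A_r$. Condition on the core. Then $u=\hat\phi_{\mathcal C_r}-\phi_r^0$ is fixed, and we may suppose that it is supported in $A$ with $\|u\|\le C\sqrt{q/m}$. Write $y_i=Y_i-X_i^t\phi_r^0$, and let $r(i)$ be the phase of observation $i$.

Consider a deterministic candidate $\mathcal D$ for $\hat I_r\setminus\mathcal C_r$ whose endpoints satisfy (17). There are at most $n^2$ candidates, each with at most $m$ elements. For a unit vector $v$ supported in $A$, put
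$$R_i=v^tX_i[\psi(y_i-X_i^tu)-\psi(y_i)].$$
Let $\chi_i=0$ for $i\in I_r$, and $\chi_i=\kappa_b^2$ if $i$ lies across change-point $b$. Lemma 2.2(i) gives
$$ER_i=-v^tH_{r(i)}u+O(\|u\|^2+\chi_i),\qquad\pi_i\le C(\|u\|+\chi_i).$$
Across a jump with $\|\Delta_b\|>1$, both bounds are trivial. By (17), $\sum_{\mathcal D}\chi_i\le Cq$, and hence $\sum_{\mathcal D}\pi_i\le C\sqrt{mq}$.

Apply Lemma 2.2(ii), with $x=Cq$, to all candidates and all $v$ in a $1/2$-net. Apply also (7), and use $\sum_b|J_b|\kappa_b\le C\sqrt{mq}$ to bound the mean. With probability at least $1-Cn^{-3}$, for all candidates,
$$\sum_{\mathcal D}X_{i,A}\psi(y_i-X_i^tu)=\sum_{\mathcal D}X_{i,A}\psi(y_i)-\sum_{\mathcal D}H_{r(i),A}u_A+O(\delta_n\sqrt m)=O(\sqrt{mq}).$$
We add these events to $\Omega_n$. They imply $\|\hat\phi_r^*-\phi_r^0\|\le C\sqrt{q/m}=o(\phi_{\min})$, so $\Omega_n\subset\mathcal S_n$.

By Lemma 3.1(i), replacing $\hat H_A$ by $H_{r,A}$ in (4) changes $\hat n_r\hat\phi_r^*$ by $O(m^{-1/6}\sqrt{mq})=O(\delta_n\sqrt m)$. Expanding $|\mathcal C_r|u_A$ by Theorem 2.1, we find
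$$\hat n_r(\hat\phi_r^*-\phi_r^0)_A=\sum_{i\in\hat I_r}\xi_{r,i}+\sum_{i\in\hat I_r\setminus I_r}\big(\mathrm{Id}-H_{r,A}^{-1}H_{r(i),A}\big)u_A+O(\delta_n\sqrt{n_r}).\tag{18}$$

By Theorem 2.1 and (7), outside an event of probability $CNse^{-\Lambda}$, for all $r$,
$$\|U_r\|_\infty\le C\sqrt\Lambda,\qquad\big\|(\mathrm{Id}-H_{r,A}^{-1}H_{r\pm1,A})u_A\big\|_\infty\le C\sqrt{\Lambda/m}.$$
Add these bounds to $\Omega_n$ as well. Divide (18) by $\sqrt{n_r}$, and multiply by $n_r/\hat n_r$ or by its square root, according to the normalization. Both factors are at most 2 and differ from 1 by at most $C\sum_b|J_b|/m$. Since $\sqrt{\Lambda/m}\le\gamma_b$, the lemma follows. ∎

**Proof of Lemma 3.4.** For a nonempty rectangle $R=\prod_kR_k$, put $\nu(R)=\sum_kP[Z_k\notin R_k]$. Every finite endpoint $x$ of $R_k$ satisfies $\bar\Phi(|x|)\le P[Z_k\notin R_k]$. If exactly one of $T,U$ lies in $R$, then for some $k$ an endpoint of $R_k$ lies between $T_k$ and $U_k$. By (6),
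$$|P[T\in R]-P[U\in R]|\le P[\Omega^c]+2\eta(\nu(R)+1).$$
For each fixed $M$, this settles the rectangles with $\nu(R)\le M+1$.

If $\nu(R)>M+1$, remove constraints one at a time to obtain $R'\supset R$ with $M<\nu(R')\le M+1$. Let $\Gamma$ be the covariance matrix of $Z$. Expand $1\{Z_k\notin R_k'\}$ in orthonormal Hermite polynomials, and let $\alpha_a\in\mathbb R^D$ collect the coefficients of degree $a$. By Schur's inequality, the entrywise powers of $\Gamma$ satisfy $\|\Gamma^{\circ a}\|\le\|\Gamma\|$. Hence
$$\operatorname{Var}\Big(\sum_k1\{Z_k\notin R_k'\}\Big)=\sum_{a\ge1}\alpha_a^t\Gamma^{\circ a}\alpha_a\le C\nu(R').$$
Chebyshev's inequality gives $P[Z\in R']\le C/M$. By the first case, both $P[T\in R]$ and $P[Z\in R]$ are at most $C/M+o(1)$. Let $M\to\infty$. ∎

**Proof of Lemma 5.2.** Put $F(k)=\mathrm{KL}(M_k,P_0^{\otimes k})$. By exchangeability and the chain rule,
$$F(k+d)-F(k)=\mathrm{KL}(M_{d+k},P_0^{\otimes d}\otimes M_k).$$
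By data processing, the increments $F(k+1)-F(k)$ are nondecreasing. They are also nonnegative. Thus $F(m)\le F(2m)$ and $F(m+d)-F(m)\le(d/m)F(2m)$. We show that $F(2m)\le C(\mathcal I+1)$.

If $\mathcal E\ge s$, convexity gives $F(2m)\le Cm\kappa^2\le C\mathcal I$.

If $\mathcal E<s$, we use the second moment method (Ingster and Suslina, 2003). The likelihood ratio $\ell(t)=\exp(\rho(\varepsilon)-\rho(\varepsilon-t))$ has mean 1, and
$$|\ell(t)-1-t\psi(\varepsilon)|\le|t|1_{|\varepsilon|\le|t|}+t^2e^{|t|}.$$
For two values $\Delta,\Delta'$, it follows that $E[\ell(X^t\Delta)\ell(X^t\Delta')]=1+J\Delta^t\Delta'+O(\kappa^3)$. Moreover $m\kappa^3\le(s^3/m)^{1/2}\le1$. Taking $\Delta,\Delta'$ independent,
$$F(2m)\le\log E\exp(2mJ\Delta^t\Delta'+C)\le2J^2\mathcal E^2/s'+C\le C(\mathcal I+1).$$
This proves the lemma for $a=0$.

For general $a$, the divergence changes by $d\,E[R(X^t\Delta-a)-R(X^t\Delta)]$, where $R(t)=E\rho(\varepsilon+t)$. Here $R'(t)=Jt+O(t^2)$, $R''\le J$ and $EX^t\Delta=0$. So the change is at most $Cd(|a|\kappa^2+a^2)\le Cd(\kappa^4+a^2)$. Finally, $\mathcal I/m=\kappa^4/(\kappa^2+s/m)\ge\kappa^4/2$. ∎

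**Proof of Lemma 5.3.** The log-likelihood ratio is $\lambda=\rho(\varepsilon)-\rho(\varepsilon-a)$. It is bounded by $|a|$, and it equals $a\psi(\varepsilon)$ unless $|\varepsilon|\le|a|$. This gives its second moment. Its mean follows from $Ee^\lambda=1$. Expanding $\alpha=Ee^{\lambda/2}$ gives $\alpha=1-Ja^2/8+O(|a|^3)$.

Let $E^*$ refer to $k$ independent observations with density $\sqrt{P_0P_{ae_1}}/\alpha$, and put $V=\frac12\sum_i\lambda_i$. The integral in the lemma equals $\alpha^kE^*e^{-|V-x|}$. Since $ka^3\to0$, we have $\alpha^k\sim e^{-z^2/2}$. Under $E^*$, the variable $V$ has mean $O(ka^3)=o(1)$ and variance $z^2(1+o(1))$.

The Berry–Esseen error for $V$ is $O(k^{-1/2})=o(1/z)$. The function $e^{-|\cdot-x|}$ has total variation 2 and integral 2. Hence $E^*e^{-|V-x|}\sim2/(z\sqrt{2\pi})$, uniformly for bounded $x$. Mills' ratio completes the proof. ∎

## References

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.* 39.

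Bickel, P. J. (1975). One-step Huber estimates in the linear model. *J. Amer. Statist. Assoc.* 70.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2023). High-dimensional data bootstrap. *Annu. Rev. Stat. Appl.* 10. arXiv:2205.09691.

Cho, H. and Li, H. (2026). Tail-robust change point detection and estimation in high-dimensional regression. arXiv:2612.22385.

Ciuperca, G. (2016). Adaptive LASSO model selection in a multiphase quantile regression. *Statistics* 50. Theorem numbers refer to arXiv:1309.1262.

Ciuperca, G. and Maciak, M. (2019). Change-point detection in a linear model by adaptive fused quantile method. arXiv:1901.09607.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.* 73.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

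Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2018). Oracle estimation of a change point in high-dimensional quantile regression. *J. Amer. Statist. Assoc.* 113. Theorem numbers refer to arXiv:1603.00235.

Oka, T. and Qu, Z. (2011). Estimating structural changes in regression quantiles. *J. Econometrics* 162.

Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electron. J. Stat.* 17.

Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics.* Cambridge University Press.

Qian, J. and Su, L. (2016). Shrinkage estimation of regression models with multiple structural changes. *Econometric Theory* 32.

van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. *Ann. Statist.* 36.

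Wang, R. and Shao, X. (2020). Dating the break in high-dimensional data. arXiv:2002.04115.

Wang, T. and Samworth, R. J. (2018). High dimensional change point estimation via sparse projection. *J. R. Stat. Soc. B* 80.

Wang, X., Liu, B., Zhang, X. and Liu, Y. (2025). Efficient multiple change point detection and localization for high-dimensional quantile regression with heteroscedasticity. *J. Amer. Statist. Assoc.* 120.

Wu, Y. and Liu, Y. (2009). Variable selection in quantile regression. *Statist. Sinica* 19.

Xu, H., Wang, D., Zhao, Z. and Yu, Y. (2024). Change-point inference in high-dimensional regression models under temporal dependence. *Ann. Statist.* 52.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101.
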